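\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}
\usepackage[margin=24mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ttc}{\mathscr{C}}
\newcommand{\ttd}{\mathscr{D}}
\newcommand{\tte}{\mathscr{E}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\ff}{\mathrm{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\mathrm{x}}
\newcommand{\tz}{\mathrm{z}}
\DeclareMathOperator{\bit}{bit}

\title{Universal almost optimal compression:\\ a short proof without extractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauwens and Zimand proved that one probabilistic polynomial-time compressor competes with all
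description systems. Given a string $x$, a target length $m$ and an error bound $\eps$, it produces an
$m$-bit code. A possibly very slow decompressor, which depends on the description system, recovers $x$
with probability at least $1-\eps$, provided $m$ exceeds the length of a description of $x$ by an
overhead of order $\log m\cdot\log(|x|/\eps)$. Their proofs start from the extractors of Guruswami,
Umans and Vadhan. We give a short direct proof with the same parameters. The main part of the code is a
bitwise sum of $O(\log m)$ hash values, which we analyze with one Vandermonde determinant and one use of
Parseval's identity. The only nonelementary result that we quote is the deterministic construction of
binary finite fields. We also shorten the proof of their Slepian-Wolf theorem for optimal compressors.
\end{abstract}

\section{Introduction}

Finding a shortest description of a string is an uncomputable task. It is therefore surprising that a
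description of nearly minimal length can be produced quickly, if the compressor may toss coins and is told
how long its output should be. Bauwens and Zimand~\cite{BZ} showed that a single compressor does this for
every description system, and that it also serves several senders who compress correlated strings
separately. All the hard computation is left to the receiver.

The compressor sends a hash value of the string together with the random bits that select the hash
function. The difficulty is to make these random bits few. In~\cite{BZ}, this is achieved by invoking a deep
construction of randomness extractors. The purpose of this paper is to write down a suitable hash function
and to prove directly that it works. The theorems are those of~\cite{BZ}; our contribution lies in the
proofs.

\subsection*{Single source compression}

Any partial function $\ttd$ from binary strings to binary strings, computable or not, is called a
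\emph{decompressor}. It assigns to a string $x$ the complexity
\[
  \C_\ttd(x)\;=\;\min\{|p| : \ttd(p)=x\}.
\]
A \emph{compressor} $\ttc$ receives an error bound $0<\eps<1$, a target length $m$ and a string $x$, and
returns a random $m$-bit string $\ttc_{\eps,m}(x)$. An \emph{overhead} is a function $\Delta(\eps,m,x)$
whose values are nonnegative integers.

\begin{definition}[\cite{BZ}]\label{def:optimal}
We call $\ttc$ \emph{$\Delta$-optimal} if to each decompressor $\ttd$ there corresponds a decompressor
$\ttd'$ such that, for all $\eps$, $m$ and $x$,
\[
  m\;\ge\;\C_\ttd(x)+\Delta(\eps,m,x)
  \qquad\Longrightarrow\qquad
  \Pr\big[\ttd'(\ttc_{\eps,m}(x))=x\big]\;\ge\;1-\eps .
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 1.1]{BZ}}]\label{th:single}
Some compressor that runs in time polynomial in $|x|$ is $\Delta$-optimal for an overhead
$\Delta=O(\log m\cdot\log\frac{|x|}{\eps})$.
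\end{theorem}

\noindent
Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least $1$. The time bound does not
count the handling of the parameters $m$ and $\eps$ or the padding of the output to length $m$. Our proof
also retains the effectivity of the original one: for example, $\ttd'$ is partial computable when $\ttd$
is (Remark~\ref{rem:effective}).

\subsection*{Distributed compression}

Now suppose that $\ell$ senders hold the strings of a tuple $\tx=(x_1,\dots,x_\ell)$, and that each runs
$\ttc$ with independent random bits. For $J\subseteq[\ell]=\{1,\dots,\ell\}$, let $\tx_J$ be a canonical
encoding of $\{(j,x_j):j\in J\}$. For a decompressor $\ttd$ with two arguments, let
$\C_\ttd(w\mid z)=\min\{|p|:\ttd(p,z)=w\}$.

\begin{theorem}[{\cite[Theorem 1.5]{BZ}}]\label{th:distributed}
Let $\ttc$ be $\Delta$-optimal. To each decompressor $\ttd$ with two arguments there corresponds a
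decompressor $\ttd'$ with the following property. If $\eps$, $\ell$, $\tx$ and $m_1,\dots,m_\ell$ satisfy
\begin{equation}\label{eq:SW}
  \C_\ttd(\tx_J\mid\tx_{[\ell]\setminus J})\;<\;
  \sum_{j\in J}\Big(m_j-\Delta(\eps,m_j,x_j)-\log\tfrac{\ell}{\eps}\Big)
  \qquad\text{for all nonempty }J\subseteq[\ell],
\end{equation}
then $\ttd'\big(\eps,\ttc_{\eps,m_1}(x_1),\dots,\ttc_{\eps,m_\ell}(x_\ell)\big)=\tx$ with probability at
least $1-8\ell\eps$.
\end{theorem}

\subsection*{Related works and comparison with our proofs}

The use of expanding graphs to obtain nearly shortest descriptions goes back to Muchnik~\cite{Muc}, and
Musatov, Romashchenko and Shen~\cite{MRS} recast it in terms of online matchings and extractors.
Probabilistic polynomial-time compressors were developed in~\cite{BZ14,Zim}. Bauwens~\cite{Bau} gave a
short argument for standard Kolmogorov complexity with overhead $O(\log^2\frac{|x|}{\eps})$, in which an
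explicit extractor is taken as given.

There are two proofs of Theorem~\ref{th:single} in~\cite{BZ}. Both begin with the extractor of Guruswami,
Umans and Vadhan~\cite[Theorem 1.5]{GUV}. That extractor is built from an algebraic expander, the leftover
hash lemma, extraction from block sources, and a recursion on the entropy. A second recursion then combines
logarithmically many such extractors, through either a composition lemma for conductors or repeated pruning
of lists. Of these ingredients we keep only the algebraic expander, and we prove what we need about it in a
few lines. The others are replaced by Lemma~\ref{lem:spread} and a single loop. Thus
section~\ref{s:single} contains the whole construction, including the part that the earlier proofs import.

Several ideas are borrowed.
\begin{itemize}
\item Lemma~\ref{lem:label} is the expander theorem of~\cite{GUV}. We prove it by counting multiple roots
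of a determinant, a method used by Guruswami and Kopparty~\cite{GK} for subspace designs.
\item The map $B$ below is the small-bias generator of Alon, Goldreich, H{\aa}stad and
Peralta~\cite{AGHP}, and its Fourier analysis is an instance of the expander mixing lemma.
\item The closest precedent for one round of our loop is the construction of constant-degree lossless
expanders by Golowich~\cite{Gol} and by Cohen, Roth and Ta-Shma~\cite{CRT}, which builds
on~\cite{CRVW,AD}. There, a gadget of constant size is combined once with a spectral expander. The proof
of Lemma~\ref{lem:spread} follows Golowich's observation that few vertices have two overloaded neighbors.
We use the expander of~\cite{GUV} as a large gadget, and we iterate.
\item The final decoder, with its halving lists and its checksum, is adapted from~\cite[section 2]{BZ}.
\end{itemize}

\noindent
For Theorem~\ref{th:distributed}, the proof in~\cite{BZ} moves tuples down and up a random tree. We keep
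its collision estimate, its appeal to optimality for auxiliary decompressors, and its majority vote. The
tree and its update procedure are replaced by random binning, as in Cover~\cite{Cov}, followed by an
induction on the senders.

\section{Optimal single source compression: Proof of Theorem~\ref{th:single}}\label{s:single}

\subsection*{Invertible functions}

The receiver can list all strings that have a short description. The sender does not know this list, but
must supply enough information to single out $x$ in it. All lists below are without repetitions.

\begin{definition}[\cite{BZ}]
A probabilistic function $\ff$ on $\zo^n$ is \emph{online $(K,\eps)$-invertible} if each list $S$ of at
most $K$ strings in $\zo^n$ can be assigned a partial function $g_S$ so that
\begin{itemize}
\item $\Pr[g_S(\ff(x))=x]\ge1-\eps$ for every $x\in S$, and
\item $g_{S'}$ extends $g_S$ whenever $S'$ is obtained by appending elements to $S$.
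\end{itemize}
\end{definition}

\begin{theorem}\label{th:invertible}
For all $n\ge0$, $k\ge1$ and $\eps=2^{-d}$ with an integer $d\ge1$, there is an online
$(2^k,\eps)$-invertible function $\ff$ on $\zo^n$ whose values have a fixed length, at most
$k+O(\log k\cdot\log\frac n\eps)$. Uniformly in the parameters, $\ff$ is computable in time polynomial
in~$n$, and $g_S$ is computable in space polynomial in $n$ with read-only access to $S$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:single} (assuming Theorem~\ref{th:invertible})]
Let $n=|x|$ and round $\eps$ down to $2^{-d}$. For an integer constant $c_0$, put
\[
  \Delta=c_0\,\lceil\log(m+2)\rceil\,\big(\lceil\log(n+2)\rceil+d\big),\qquad k=m-\Delta+1 .
\]
If $k<1$, then $m<\Delta$ and any output will do. Otherwise the compressor writes $n,k,d$ in
self-delimiting form, then $\ff(x)$, and then pads with zeros. Since $k\le m$, this fits into $m$ bits when
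$c_0$ is large enough.

The decompressor $\ttd'$ reads $n,k,d$ and applies $g_S$ to $\ff(x)$, where $S$ lists the $n$-bit strings
$z$ with $\C_\ttd(z)<k$. There are fewer than $2^k$ of them, and $x$ is among them if
$m\ge\C_\ttd(x)+\Delta$.
\end{proof}

\begin{remark}\label{rem:effective}
If $\ttd$ is partial computable, then $\ttd'$ can enumerate $S$ and halt as soon as $g_S$ becomes defined
on the received value, so $\ttd'$ is partial computable too. With $\ttd$ as an oracle, $S$ can be scanned
in the order of first programs, and $\ttd'$ works in space polynomial in $n$. (For $k\ge n$ the function
$\ff$ will be the identity, and no scan is needed.)
\end{remark}

\noindent
We turn to Theorem~\ref{th:invertible}. If $k\ge n$ or $d\ge n$, we take $\ff(x)=x$. So assume $k,d<n$, and
fix
\[
  L=3\big(\lceil\log n\rceil+d+2\big),\qquad q=2^L\;\ge\;(4n/\eps)^3 .
\]
By a theorem of Shoup~\cite{Sho}, an irreducible polynomial $I_s\in\F_2[Y]$ of degree $s$ can be found
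deterministically in time polynomial in $s$. We identify an $s$-bit string with a polynomial over $\F_2$ of
degree less than $s$, and with an element of the field $\F_{2^s}=\F_2[Y]/(I_s)$. Addition of strings is
bitwise modulo~$2$.

\subsection*{Fingerprints from sums of hash functions}

A function $f$ splits a set $S$ into \emph{$f$-buckets}, the classes of elements with equal value. We want
a $k$-bit hash function with a short seed that puts most elements of any set of size at most $2^k$ into
buckets of size polynomial in~$q$.

We start with the zero function and improve it in rounds. Suppose the current buckets have size at most
$2^\kappa$. First we give each string a label of about $4\kappa/3$ bits, so that labels rarely repeat
inside a bucket (Lemma~\ref{lem:label}). Then we stretch the label to $k$ bits and add the result to the
current hash value. For most strings, the size of the new bucket is at most about the square root of the
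number of labels, that is, $2^{2\kappa/3}$ (Lemma~\ref{lem:spread}). The labels are never transmitted, so a
round costs only its seed.

\medskip\noindent
\emph{The labels.} Let $t\ge1$. For $x\in\zo^n$ and $0\le i<t$, let $x_i(Y)=x(Y)^{q^{3i}}\bmod I_n(Y)$.
For $\alpha\in\F_{q^4}$, define the $4Lt$-bit string
\[
  G_{t,\alpha}(x)\;=\;\big(x_0(\alpha),\dots,x_{t-1}(\alpha)\big).
\]

\begin{lemma}[\cite{GUV}]\label{lem:label}
If $A\subseteq\zo^n$ has at most $q^{3t}$ elements and $\alpha$ is uniform in $\F_{q^4}$, then
\[
  \Ex_\alpha\big[\#A-\#G_{t,\alpha}(A)\big]\;\le\;\frac{nt}{q}\,\#A .
\]
\end{lemma}

\begin{proof}
Consider the square matrix over $\F_2[Y]$ with rows indexed by $x\in A$, columns indexed by $0\le j<\#A$,
and entries $\prod_{i<t}x_i(Y)^{j_i}$, where $j_0,\dots,j_{t-1}$ are the digits of $j$ in base $q^3$. Its
determinant $W$ has degree at most $ntq^3\,\#A$. Modulo $I_n$, the entries are the powers
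$x^j\in\F_{2^n}$, so we get a Vandermonde matrix of distinct elements. Hence $W\ne0$.

Fix $\alpha$. Two rows in the same $G_{t,\alpha}$-bucket agree at $Y=\alpha$. In each bucket, subtract one
row from all the others. This makes $\#A-\#G_{t,\alpha}(A)$ rows divisible by $Y-\alpha$, so $W$ vanishes
at $\alpha$ with at least this multiplicity. The multiplicities at the $q^4$ values of $\alpha$ add up to
at most $\deg W$.
\end{proof}

\noindent
\emph{The stretching.} Let $Q=q^{2t}$. We read a label as a pair $(a,c)$ of elements of $\F_Q$. Let
$\bit\colon\F_Q\to\F_2$ return the first bit, and put
\[
  B(a,c)\;=\;\big(\bit(c),\,\bit(ca),\,\dots,\,\bit(ca^{k-1})\big)\;\in\;\zo^k .
\]
Note that $B$ is additive in $c$. Let $\Gamma\subseteq\F_Q$ consist of the $q$ polynomials of degree less
than $L$. For $\beta\in\Gamma$, define a map on $\Omega=\zo^k\times\F_Q\times\F_Q$ by
\[
  \pi_\beta(u,a,c)\;=\;u+B(a,\beta c).
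\]

\begin{lemma}\label{lem:spread}
Let $P\subseteq\Omega$ have at most $2^k$ elements, and let $P_\beta$ be the union of the
$\pi_\beta$-buckets of $P$ that have more than $qQ$ elements. For $\beta$ uniform in $\Gamma$,
\[
  \Ex_\beta\big[\#P_\beta\big]\;\le\;\sqrt{\frac{k+1}{q}}\;\#P .
\]
\end{lemma}

\begin{proof}
Let $T_\beta=\pi_\beta(P_\beta)$, so that $\#T_\beta\le\#P/(qQ)$. Let $f_\beta$ be the indicator function
of $T_\beta$, and let $\hat f_\beta(\xi)=2^{-k/2}\sum_v f_\beta(v)(-1)^{\xi\cdot v}$ for $\xi\in\zo^k$.

Fix $\beta\ne\gamma$ in $\Gamma$. We bound $\#(P_\beta\cap P_\gamma)$ by the number $N$ of \emph{all}
points of $\Omega$ that $\pi_\beta$ maps into $T_\beta$ and $\pi_\gamma$ maps into $T_\gamma$. The change
of variables $v=u+B(a,\beta c)$, $c'=(\beta+\gamma)c$ is a bijection of~$\Omega$. With Parseval's identity,
it gives
\[
  N\;=\;\sum_{a,c'}\sum_v f_\beta(v)\,f_\gamma\big(v+B(a,c')\big)
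   \;=\;\sum_\xi \hat f_\beta(\xi)\,\hat f_\gamma(\xi)\sum_{a,c'}(-1)^{\xi\cdot B(a,c')} .
\]
Viewing $\xi$ as a polynomial of degree less than $k$, we have $\xi\cdot B(a,c')=\bit(c'\,\xi(a))$. Thus
the last sum is $Q$ times the number of roots of $\xi$ in $\F_Q$. It equals $Q^2$ for $\xi=0$, and lies
between $0$ and $(k-1)Q$ otherwise. By the Cauchy--Schwarz inequality and
$\sum_\xi\hat f_\beta(\xi)^2=\#T_\beta$,
\[
  N\;\le\;\frac{Q^2\,\#T_\beta\,\#T_\gamma}{2^k}+(k-1)\,Q\sqrt{\#T_\beta\,\#T_\gamma}
   \;\le\;\frac{\#P}{q^2}+\frac{(k-1)\,\#P}{q}\;\le\;\frac kq\,\#P .
\]

For $z\in P$, let $p(z)=\Pr_\beta[z\in P_\beta]$. Independent uniform $\beta$ and $\gamma$ coincide with
probability $1/q$, so
\[
  \sum_{z\in P}p(z)^2\;=\;\Ex_{\beta,\gamma}\big[\#(P_\beta\cap P_\gamma)\big]\;\le\;\frac{k+1}{q}\,\#P .
\]
Since $\Ex_\beta[\#P_\beta]=\sum_z p(z)$, the lemma follows by Cauchy--Schwarz.
\end{proof}

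\noindent
\emph{The hash function.} Let $t_1=k$ and $t_{i+1}=\lceil(2t_i+1)/3\rceil$, and let $R\ge0$ be least with
$t_{R+1}\le3$. Since $t_{i+1}-3\le\frac23(t_i-3)$, we have $R=O(\log k)$. Moreover
$t_1>\dots>t_{R+1}$, so $R\le k$. A \emph{seed} $\sigma=(\alpha_1,\beta_1,\dots,\alpha_R,\beta_R)$
consists of $5LR$ uniformly random bits, $4L$ for each $\alpha_i$ and $L$ for each $\beta_i$. Define
\[
  h_\sigma(x)\;=\;\sum_{i=1}^R B(a_i,\beta_i c_i),\qquad\text{where }(a_i,c_i)=G_{t_i,\alpha_i}(x)
\]
and the $i$-th term is computed in the field of size $q^{2t_i}$.

\begin{proposition}\label{prop:buckets}
Let $S\subseteq\zo^n$ have at most $2^k$ elements. For each seed $\sigma$, one can delete elements from $S$
so that all remaining $h_\sigma$-buckets have size at most $q^9$, in such a way that the expected number of
deletions is at most $\frac\eps4\,\#S$.
\end{proposition}

\begin{proof}
We delete elements in $R$ rounds. Before round $i$, let $A$ be the set of survivors and let $u$ be the sum
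of the first $i-1$ terms of $h_\sigma$. Both depend only on the seeds of earlier rounds. We maintain the
invariant that the $u$-buckets of $A$ have size at most $q^{3t_i}$. For $i=1$ it holds because
$2^k\le q^{3k}$.

In round $i$, condition on the earlier seeds and write $t,\alpha,\beta$ for $t_i,\alpha_i,\beta_i$. Among
the elements of $A$ with the same point $(u(x),G_{t,\alpha}(x))\in\Omega$, keep only one. By
Lemma~\ref{lem:label}, applied to each $u$-bucket, this deletes at most $\frac{nt}{q}\#S$ elements on
average.

Now condition on $\alpha$ as well. The points of the survivors are distinct and form a set $P$ of size at
most~$\#S$. Delete the elements whose point is in $P_\beta$. By Lemma~\ref{lem:spread}, there are at most
$\sqrt{(k+1)/q}\;\#S$ of them on average. The sum of the first $i$ terms of $h_\sigma(x)$ is
$\pi_\beta(u(x),G_{t,\alpha}(x))$, so its buckets now have size at most $qQ=q^{2t+1}\le q^{3t_{i+1}}$. This
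restores the invariant.

At the end, the buckets have size at most $q^{3t_{R+1}}\le q^9$. Since $R,t_i\le k<n$, the expected total
number of deletions is at most
\[
  \Big(\frac{n^3}{q}+\sqrt{\frac{n^3}{q}}\,\Big)\#S
  \;\le\;\Big(\frac{\eps^3}{64}+\frac{\eps^{3/2}}{8}\Big)\#S\;\le\;\frac\eps4\,\#S. \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{th:invertible}}

Proposition~\ref{prop:buckets} concerns an average element of $S$. It remains to serve every element, and
to identify it exactly.

\medskip\noindent
\emph{The fingerprint.} Choose a seed $\sigma$ and, independently, a uniform $\rho\in\F_{q^{10}}$. Let
\[
  \ff(x)\;=\;\big(\sigma,\;h_\sigma(x),\;\rho,\;x(\rho)\big).
\]
Its length is $k+(5R+20)L=k+O(\log k\cdot\log\frac n\eps)$. As $L=O(n)$ and $R,t_i<n$, all fields have
degree $O(n^2)$ over $\F_2$, and each $x_i(Y)$ is obtained by $O(n^2)$ squarings modulo $I_n$. Hence $\ff$
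is computable in time polynomial in~$n$.

\medskip\noindent
\emph{The inverse.} Call an element of a list \emph{late for $\sigma$} if at least $q^9$ earlier elements
of that list have the same value under $h_\sigma$. The number of late elements is the least number of
deletions that leaves all buckets with size at most $q^9$.

Let $S_0=S$, and let $S_{j+1}$ be the sublist of those elements that are late in $S_j$ for more than an
$\eps/2$ fraction of the seeds. Proposition~\ref{prop:buckets}, applied to $S_j$, gives
$\frac\eps2\#S_{j+1}\le\frac\eps4\#S_j$. So the size is at least halved in each step, and $S_{k+1}$ is
empty.

On input $(\sigma,v,\rho,r)$, call $z$ a \emph{candidate} if, for some $j\le k$, it is among the first
$q^9$ elements of $S_j$ with hash value $v$ under $h_\sigma$. There are at most $(k+1)q^9\le nq^9$
candidates. Let $g_S(\sigma,v,\rho,r)$ be the first candidate $z$ in $S$ with $z(\rho)=r$, if there is one.

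\medskip\noindent
\emph{Correctness.} Let $x\in S$, and choose $j\le k$ with $x\in S_j\setminus S_{j+1}$. With probability at
least $1-\eps/2$, the string $x$ is not late in $S_j$, and then it is a candidate for the input $\ff(x)$.
The set of candidates does not depend on $\rho$, and two distinct polynomials of degree less than $n$ agree
on fewer than $n$ points. So the probability that a candidate $z\ne x$ has $z(\rho)=x(\rho)$ is at most
$nq^9\cdot n/q^{10}\le\eps/2$. Therefore $g_S(\ff(x))=x$ with probability at least $1-\eps$.

Whether $z$ belongs to $S_j$, and whether it is a candidate, depends only on the part of $S$ up to $z$.
Hence appending elements never changes a defined value of $g_S$. Finally, membership in $S_{j+1}$ is
decided by looping over the seeds and over the earlier elements, with recursive membership tests for $S_j$.
The recursion has depth at most $k+1$, and each level stores polynomially many bits. Thus $g_S$ is
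computable in space polynomial in~$n$. \qed

\section{Optimal distributed compression: Proof of Theorem~\ref{th:distributed}}

We first solve the problem for senders who share random hash tables with the receiver. Optimality then
allows us to replace these senders by $\ttc$, one at a time.

The decompressor sees $\eps$, $\ell$ and the lengths $m_1,\dots,m_\ell$, so we regard these as fixed. We may
assume $\eps\le1/8$. Let $S$ be the set of tuples that satisfy~\eqref{eq:SW}, listed in some order, and put
$b_j(w)=m_j-\Delta(\eps,m_j,w)$. Taking $J=\{j\}$ in~\eqref{eq:SW} shows that $b_j(z_j)>0$ for all
$\tz\in S$. For every $j$ and every string $w$ with $b_j(w)>0$, choose an independent uniformly random
string $r_j(w)$ of length $b_j(w)$. Write $r$ for the collection of these choices.

Fix $\tx\in S$, and let $p_j=r_j(x_j)$ and $y_j=\ttc_{\eps,m_j}(x_j)$. For $j=\ell,\dots,0$, we construct a
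partial function $\ttd_j$, which depends on $r$ but not on $\tx$, such that
\begin{equation}\label{eq:hybrid}
  \Pr\big[\ttd_j(p_1,\dots,p_j,y_{j+1},\dots,y_\ell)=\tx\big]\;\ge\;1-(3+\ell-j)\,\eps .
\end{equation}

\medskip\noindent
\emph{Random binning.} Let $\ttd_\ell(p_1,\dots,p_\ell)$ be the first $\tz\in S$ with $r_j(z_j)=p_j$ for all
$j$. Such a $\tz$ must have $b_j(z_j)=b_j(x_j)$ for all $j$. Consider the tuples in $S$ with this last
property that differ from $\tx$ exactly on a given nonempty set $J$. By~\eqref{eq:SW}, each has a program
of length less than $\sum_{j\in J}(b_j(x_j)-\log\frac\ell\eps)$ that produces $\tz_J$ from
$\tx_{[\ell]\setminus J}$. So there are at most $2\prod_{j\in J}\frac\eps\ell 2^{b_j(x_j)}$ of them. Each
has the same hash values as $\tx$ with probability $\prod_{j\in J}2^{-b_j(x_j)}$. Hence $\ttd_\ell$ errs
with probability at most
\[
  2\sum_{J\ne\emptyset}(\eps/\ell)^{\#J}\;\le\;2\big(\exp(\eps)-1\big)\;\le\;3\eps .
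\]

\medskip\noindent
\emph{Replacing sender $j$.} On input $(p_1,\dots,p_{j-1},y_j,\dots,y_\ell)$, the function $\ttd_{j-1}$
forms an auxiliary decompressor on the strings $p$ of length at most $m_j$:
\[
  \tte(p)\;=\;\text{the $j$-th coordinate of }\ttd_j(p_1,\dots,p_{j-1},p,y_{j+1},\dots,y_\ell).
\]
Let $\tte'$ correspond to $\tte$ by Definition~\ref{def:optimal}; we fix one $\tte'$ for each of the
countably many finite functions~$\tte$. Then $\ttd_{j-1}$ computes $w=\tte'(y_j)$ and returns
$\ttd_j(p_1,\dots,p_{j-1},r_j(w),y_{j+1},\dots,y_\ell)$.

Condition on values of $r$ and $y_{j+1},\dots,y_\ell$ for which the event in~\eqref{eq:hybrid} holds. This
fixes $\tte$ and does not affect the distribution of $y_j$. We have $\tte(p_j)=x_j$, and so
$m_j\ge\C_\tte(x_j)+\Delta(\eps,m_j,x_j)$. By optimality, $w=x_j$ with probability at least $1-\eps$, and
in that case $\ttd_{j-1}$ returns $\tx$. This proves~\eqref{eq:hybrid} for $j-1$.

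\medskip\noindent
\emph{Removing the tables.} Let $\ttd'(\eps,y_1,\dots,y_\ell)$ be the value that
$\ttd_0(y_1,\dots,y_\ell)$ takes with probability greater than $1/2$ over $r$, if there is one. The codes
$y_j$ are independent of $r$. On codes where $\ttd'$ fails to return $\tx$, the function $\ttd_0$ fails
with probability at least $1/2$. By~\eqref{eq:hybrid} for $j=0$, the error of $\ttd'$ is therefore at most
$2(3+\ell)\eps\le8\ell\eps$. \qed

\end{document}
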